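# The Exact Scope of Local Computation on a Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shafer showed, from four axioms relating a commutative semigroup to a lattice of domains, that a marginal of a product can be computed within feasible domains whenever there is a feasible hypertree cover. We keep his axioms and his arbitrary lattice, and we replace this sufficient condition by a weaker one that is necessary and sufficient for the computation to be possible in every model of the axioms. When the condition holds, the marginals on the domains of all $n$ factors can be found with $O(n)$ operations.

In non-modular lattices the gain can be large. For certain products of $n$ gauge-invariant functions on a graph, domains of cycle rank 2 suffice, although every hypertree cover has a domain of cycle rank at least $n/4$. In modular lattices the new condition is equivalent to Shafer's. For finite lattices with polynomial-time operations and feasibility tests, deciding it is PSPACE-complete.

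## 1. Introduction

A product of many factors can often be marginalized without ever being formed. This observation underlies

— nonserial dynamic programming (Bertelè and Brioschi 1972),

— the evaluation of acyclic database queries (Beeri, Fagin, Maier, and Yannakakis 1983), and

— probability propagation (Lauritzen and Spiegelhalter 1988).

Shenoy and Shafer (1990) gave axioms common to such methods, and Shafer (1991) extended them from sets of variables to the elements of any lattice. His main conclusion, in Section 3.3.4 of that paper, is that a marginal can be computed locally if the domains of the factors and of the marginal have a feasible hypertree cover. He also asked whether there are interesting computational examples on non-modular lattices.

Later work added division (Lauritzen and Jensen 1997), reduced the number of combinations (Shenoy 1997), and dispensed with identities (Kohlas, Pouly, and Schneuwly 2012). The most general theory we know is that of Kohlas (2017), who computes on Markov trees and hypertrees defined by an abstract independence relation. For the relation that a lattice supplies, $(x\vee z)\wedge(y\vee z)=z$, these are hypertrees in Shafer's sense.

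This paper shows that Shafer's axioms permit more, and it determines exactly how much more.

1. On any lattice, the axioms guarantee a local computation if and only if there is a feasible *admissible plan*. This is a labelled tree obtained from a trivial one by two kinds of reversible move. One plan gives the marginals on the domains of all the factors (Theorem 3.5).
2. A simple special case, the *decomposable cover*, already goes beyond hypertree covers, and it also works for Shafer's non-unique reductions (Theorem 4.1). On a natural non-modular example it lowers the cycle rank of the domains from at least $n/4$ to 2 (Theorem 4.3). Plans are strictly more general still (Lemma 4.4).
3. On a modular lattice a feasible hypertree cover is necessary, even if we assume division or idempotence. This necessity fails in every variety of lattices that is not modular (Theorems 5.2 and 5.3).
4. For finite lattices with polynomial-time operations and feasibility tests, the exact condition is PSPACE-complete (Theorem 6.1). Unless NP = PSPACE, it therefore cannot be recast as the existence of a short, easily checked cover.

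For sets of variables, the necessity of tree structure is familiar in other forms (Goodman and Shmueli 1984; Courcelle and Engelfriet 2012). For lattices of subspaces, tree decompositions have been studied by Hliněný and Whittle (2006), Kashyap (2009), and Deeds, Merkl, and Suciu (2026). The separators we use in Chapter 5 are the usual ones in that setting. Our message passing on trees of degree three follows Shenoy (1997).

**Outline of the Paper.** Chapter 2 fixes the axioms and the meaning of local computation. Chapter 3 proves the exact condition. Chapter 4 treats decomposable covers and examples, Chapter 5 modular lattices, and Chapter 6 the difficulty of deciding the condition.

**Topics Not Discussed.** Our necessity results concern what can be guaranteed from the axioms. A particular model may allow further shortcuts, and we prove no lower bounds for arbitrary algorithms that compute marginals. We do not treat the models of Kohlas that violate Shafer's combination axiom. Shafer's own five examples live on Boolean lattices, so for them our results give a converse and no faster method.

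## 2. Mathematical Preliminaries

### 2.1. Axioms

Fix a lattice, whose elements are called *domains*. An *algebra* is a commutative semigroup $(\Phi,\otimes)$ of *potentials*, each with a domain $d(\varphi)$. The potentials on each domain $x$ have an identity $\iota_x$. For each $x\le d(\varphi)$ there is a *marginal* $\varphi^{\downarrow x}$, with domain $x$. The axioms are Shafer's.

**Axiom A1.** $d(\varphi\otimes\psi)=d(\varphi)\vee d(\psi)$.

**Axiom A2.** $\iota_x\otimes\iota_y=\iota_y$ for $x\le y$.

**Axiom M1.** $(\varphi^{\downarrow y})^{\downarrow x}=\varphi^{\downarrow x}$ for $x\le y\le d(\varphi)$.

**Axiom M2.** $(\chi\otimes\psi)^{\downarrow a}=\chi\otimes\psi^{\downarrow a\wedge b}$, where $a=d(\chi)$ and $b=d(\psi)$.

An algebra is *stable* if also $\iota_y^{\downarrow x}=\iota_x$ for $x\le y$. We do not assume stability, nor that $\varphi^{\downarrow d(\varphi)}=\varphi$.

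By A2, $\varphi\otimes\iota_x=\varphi$ whenever $x\le d(\varphi)$. With $a$ and $b$ as in M2, we also have

$$(\chi\otimes\psi)^{\downarrow r}=(\chi\otimes\psi^{\downarrow a\wedge b})^{\downarrow r}\quad\text{for } r\le a,\tag{2.1}$$

$$\chi\otimes\psi^{\downarrow b}=(\chi\otimes\psi)^{\downarrow a\vee b}.\tag{2.2}$$

The first follows from M1 and M2. The second is M2 applied to $\chi\otimes\iota_{a\vee b}$ and $\psi$.

We build algebras by the following construction, which is essentially Shafer's Lemma 4.3.

**Lemma 2.1.** Suppose a commutative monoid has a map $f\mapsto f|y$ for each domain $y$, and

$$1|y=1,\qquad (f|y)|z=f|(y\wedge z),\qquad ((f|y)\,g)|y=(f|y)(g|y).\tag{2.3}$$

Then the pairs $(f,y)$ with $f|y=f$ form a stable algebra, with $d(f,y)=y$, $\iota_y=(1,y)$, $(f,y)\otimes(g,z)=(fg,y\vee z)$, and $(f,y)^{\downarrow x}=(f|x,x)$.

*Proof:* Suppose $f|y=f$ and $g|z=g$. By the second identity, $f$ and $g$ are fixed by $|(y\vee z)$. By the third, so is $fg$. Axiom M2 holds because $(fg)|y=f\,(g|y)=f\,(g|(y\wedge z))$. The other requirements are immediate. ∎

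### 2.2. Local Computation

Some domains are declared *feasible*. We require only that subdomains of feasible domains be feasible. We are given a list $H=(h_1,\dots,h_n)$ of feasible domains, $n\ge2$, and an *input* $\varphi_i$ on each $h_i$. Write

$$\varphi=\varphi_1\otimes\cdots\otimes\varphi_n,\qquad w=h_1\vee\cdots\vee h_n,\qquad h_A=\bigvee_{i\in A}h_i .$$

A potential is *obtainable* if it can be reached from the inputs and the identities by finitely many combinations and marginalizations, without leaving the feasible domains. The steps may depend on the algebra and on the inputs, and any potential may be used repeatedly.

We ask when the marginals $\varphi^{\downarrow h_j}$ are obtainable. This includes the question for any other feasible $x\le w$. We append $x$ to $H$, with the input $\iota_x$. Allowing an arbitrary input $\chi$ on $x$ makes the problem no harder, since $(\chi\otimes\varphi)^{\downarrow x}=\chi\otimes\varphi^{\downarrow x}$.

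### 2.3. Hypertrees and Trees

A list $k_1,\dots,k_r$ is a *hypertree* if, for each $i>1$, the domain $k_i\wedge(k_1\vee\cdots\vee k_{i-1})$ lies below some earlier entry. Deleting repeated entries gives a hypertree construction ordering in Shafer's sense. A list is a *cover* of $H$ if each $h_i$ lies below one of its entries. It is feasible if all its entries are.

A *tree for $H$* has leaves $1,\dots,n$, and its other nodes, the *inner* nodes, have degree three. Each edge divides the leaves into two sets, either of which we call its *split*. Each inner node divides them into three sets, which form its *tripartition*.

## 3. Plans

### 3.1. Definitions

A *plan* is a tree for $H$ with a label $s(e)\le w$ on each edge $e$. For an edge $e$ at a node $u$, set

$$a(u,e)=\begin{cases}h_u&\text{if $u$ is a leaf,}\\ s(e')\vee s(e'')&\text{if the other edges at $u$ are $e'$ and $e''$.}\end{cases}$$

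The *domain of $u$* is $a(u,e)\vee s(e)$, which does not depend on $e$. A plan is *feasible* if the domains of all its nodes are feasible. It is *full* if every label is $w$.

There are two moves.

**Trimming.** To trim an edge $e$ at its end $u$, replace $s(e)$ by $s(e)\wedge a(u,e)$.

**Rotation.** Take an edge labelled $w$ that joins two inner nodes. Redistribute the four adjacent edges, two to each end, keeping their labels and everything beyond them.

Two plans are *equivalent* if a sequence of moves and reversed moves leads from one to the other. A plan is *admissible* if it is equivalent to a full plan. The intermediate plans need not be feasible. They certify the computation but take no part in it.

### 3.2. Computational Theory

Each node $u$ of a plan sends a message along each of its edges $e$. Let $\psi(u,e)$ be $\varphi_u$ if $u$ is a leaf. Otherwise let it be the product of the messages that reach $u$ along its other two edges. Its domain is $a(u,e)$. The message is

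$$\mu(u,e)=\psi(u,e)^{\downarrow a(u,e)\wedge s(e)}\otimes\iota_{s(e)}=\bigl(\psi(u,e)\otimes\iota_{s(e)}\bigr)^{\downarrow s(e)},$$

where the second equality is M2. If leaf $j$ receives $\mu$ along $e$, its *output* is

$$\varphi_j\otimes\mu^{\downarrow h_j\wedge s(e)}=(\varphi_j\otimes\mu)^{\downarrow h_j}.$$

A trim can change the outputs, because the algebra need not be stable. We therefore begin by identifying trims that are harmless.

**Lemma 3.1.** If $e$ joins $u$ and $v$, and $s(e)\le a(v,e)$, then trimming $e$ at $u$ changes no output.

*Proof:* Write $s=s(e)$ and $a=a(u,e)$. Fix a leaf $j$, and consider the messages directed toward $j$. Let $z$ be the end of $e$ that receives a message $\mu$ along $e$. What $z$ then sends, or outputs, has the form $(\chi\otimes\mu)^{\downarrow r}$, where $r\le d(\chi)=a(z,e)$. Indeed, if $z=j$, take $\chi=\varphi_j$ and $r=h_j$. Otherwise let $r$ be the outgoing label, and let $\chi$ be the other incoming message combined with $\iota_r$. Neither $\chi$ nor $r$ depends on $s$.

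If $z=v$, the trim changes $\mu$ from $\psi(u,e)^{\downarrow a\wedge s}\otimes\iota_s$ to $\psi(u,e)^{\downarrow a\wedge s}$. Since $s\le d(\chi)$, the product $\chi\otimes\mu$ is unchanged.

If $z=u$, the trim changes $\mu$ from $\psi(v,e)^{\downarrow s}$ to $\psi(v,e)^{\downarrow s\wedge a}$. Since $d(\chi)=a$, equation (2.1) and M1 show that $(\chi\otimes\mu)^{\downarrow r}$ is unchanged. ∎

To *center* a plan $P$ at a node $c$, trim each edge at the end farther from $c$, working inward from the most distant edges. Call the result $P^c$. The label of an edge in $P^c$ depends only on the labels in $P$ of that edge and the edges beyond it.

**Lemma 3.2.** The outputs of $P^c$ do not depend on $c$. They are also unchanged when $P$ is replaced by an equivalent plan.

*Proof:* Let an edge $e$, with label $s$ in $P$, join $c$ and $c'$. The plans $P^c$ and $P^{c'}$ agree off $e$. Let $a=a(c,e)$ and $b=a(c',e)$, computed from these common labels. Then $e$ has label $s\wedge b$ in $P^c$ and $s\wedge a$ in $P^{c'}$. In either plan, Lemma 3.1 lets us replace this label by $s\wedge a\wedge b$. So the two plans have the same outputs. The first assertion follows because the tree is connected.

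Next suppose $Q$ comes from $P$ by trimming $e$ at $c$. Its label on $e$ is $s\wedge a_0$ for some $a_0\ge a$. The plans $Q^c$ and $P^c$ agree off $e$, and Lemma 3.1 again lets us replace the label of $e$ in both by $s\wedge a\wedge b$.

Finally, consider a rotation at $e$. To compare the outputs at $j$, center at $j$. One of the four edges adjacent to $e$, say $g$, leads toward $j$. The other three carry labels $t_1,t_2,t_3$ and messages $\mu_1,\mu_2,\mu_3$ that the rotation does not affect. Suppose the first two meet at the far end of $e$. Centering changes the label of $e$ from $w$ to $t_1\vee t_2$, and that of $g$ to $r=s(g)\wedge(t_1\vee t_2\vee t_3)$. By (2.2) and M1, the message along $g$ is

$$\bigl((\mu_1\otimes\mu_2)^{\downarrow t_1\vee t_2}\otimes\mu_3\bigr)^{\downarrow r}=(\mu_1\otimes\mu_2\otimes\mu_3)^{\downarrow r}.$$

Both $r$ and this message are symmetric in the three edges. So the rotation does not change the output at $j$. ∎

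**Lemma 3.3.** If $P$ is admissible, then for any $c$ the output of $P^c$ at each leaf $j$ is $\varphi^{\downarrow h_j}$.

*Proof:* By Lemma 3.2 we may assume that $P$ is full and $c=j$. After centering, an edge with the set $A$ of leaves beyond it has label $h_A$. By induction, using (2.2) and M1, its message toward $j$ is $(\bigotimes_{i\in A}\varphi_i)^{\downarrow h_A}$. One more use of (2.2) and M1 gives the output. ∎

### 3.3. The Converse

**Lemma 3.4.** There is a stable algebra, with a choice of inputs, in which $\varphi^{\downarrow h_1}$ is obtainable only if $H$ has a feasible admissible plan.

*Proof:* We build the algebra from pieces of plans. A *branch* is a finite tree with inner nodes of degree three and edges labelled by subdomains of $w$. One endpoint is distinguished as the *tip*, and the edge there is the *stem*. The other endpoints carry indices from $\{2,\dots,n\}$, with repetitions allowed. Moves and equivalence are defined as for plans, except that there is no trimming at the tip.

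To form a product $ST$, merge the two tips into an inner node and attach to it a new stem labelled $w$. This operation respects equivalence and is commutative. A rotation shows that it is associative on equivalence classes. Adjoin an identity $1$.

To form $S|y$, replace the stem's label $s$ by $s\wedge y$, and set $1|y=1$. This commutes with every move, except a trim of another edge at the inner node of the stem. Such a trim replaces a label $t$ by $t\wedge(s\vee t')$, where $t'$ is the third label there. After we apply $|y$, both $t$ and $t\wedge(s\vee t')$ trim to $t\wedge((s\wedge y)\vee t')$. So $|y$ also respects equivalence.

The first two identities in (2.3) are clear, and so is the third when a factor is $1$. For branches $S$ and $T$ with stem labels $s$ and $t$, compare the three labels at the new inner node, listing the stem last. They are

$$(s\wedge y,\ t,\ w\wedge y)\ \text{ in }((S|y)T)|y,\qquad (s\wedge y,\ t\wedge y,\ w)\ \text{ in }(S|y)(T|y).$$

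Both triples trim to $(s\wedge y,\ t\wedge y,\ (s\wedge y)\vee(t\wedge y))$. So Lemma 2.1 gives a stable algebra.

Take $\varphi_1=\iota_{h_1}$. For $i\ge2$ take $\varphi_i=(E_i,h_i)$, where $E_i$ is a single edge with index $i$ and label $h_i$. This branch is equivalent to the same edge labelled $w$. Hence $\varphi^{\downarrow h_1}=(B|h_1,h_1)$, where $B$ is a branch with every label $w$ and each index occurring once.

Call a branch feasible if all its nodes other than the tip have feasible domains. We claim that in any obtainable potential $(S,y)$, either $S=1$ or $S$ has a feasible representative. This holds for the inputs and identities, and it is preserved by marginalization. Suppose we combine $(S,y)$ and $(T,z)$, where $S$ and $T$ are feasible branches and $y\vee z$ is feasible. The product is represented by $((S|y)(T|z))|(y\vee z)$. Its new node has domain below $y\vee z$, and no old domain has grown. This proves the claim.

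So if $\varphi^{\downarrow h_1}$ is obtainable, some feasible branch $S$ is equivalent to $B|h_1$. Replacing $S$ by $S|h_1$, we may assume its stem label is below $h_1$. Moves preserve the indices, so each occurs once in $S$. Now rename the tip as leaf 1. Then $S$ becomes a feasible plan, $B|h_1$ becomes a full plan trimmed at leaf 1, and the moves between them become moves of plans. ∎

### 3.4. Conclusion

**Theorem 3.5.** Let $H$ be a list of $n\ge2$ feasible domains in any lattice. The following are equivalent.

(i) $H$ has a feasible admissible plan.

(ii) One fixed sequence of fewer than $8n$ combinations and $5n$ marginalizations, all within feasible domains, produces $\varphi^{\downarrow h_1},\dots,\varphi^{\downarrow h_n}$ in every algebra and for all inputs.

(iii) For some $j$, the marginal $\varphi^{\downarrow h_j}$ is obtainable in every stable algebra and for all inputs.

*Proof:* Given (i), center the plan at any node. It stays feasible, because labels only decrease. Compute its $4n-6$ messages and $n$ outputs, using the first formula given for each. Every operation takes place within the domain of a node. There are $5n-6$ marginalizations and $3(n-2)+(4n-6)+n=8n-12$ combinations. By Lemma 3.3 this proves (ii). Clearly (ii) implies (iii). Lemma 3.4, with the indices renumbered, shows that (iii) implies (i). ∎

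When these conditions hold, we call $H$ *locally computable*. The theorem shows that nothing is gained by assuming stability, by adapting the steps to the inputs, or by taking more than linearly many steps.

It also shows that if one marginal is guaranteed, then all are, without continuers or modularity. Shafer obtains all the marginals by making each domain in turn the root of a construction ordering, but Section 5.2 shows that this is not possible in every lattice.

## 4. Decomposable Covers

### 4.1. Computational Theory

Call a list $K$ *decomposable* if it has one entry, or if it can be divided into two non-empty decomposable lists $K'$ and $K''$ such that

$$(\vee K')\wedge(\vee K'')\le k'\wedge k''\quad\text{for some }k'\in K',\ k''\in K''.\tag{4.1}$$

Hypertrees are the case in which $K''$ always has one entry. The definition is modelled on that of a decomposable hypergraph (Lauritzen, Speed, and Vijayan 1984). Its relation to hypertrees resembles that of constructible complexes (Hochster 1972) to shellable ones.

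Decomposable covers work even in the setting of Shafer's Chapter 7. There A1 and A2 are kept, and marginals are replaced by *reductions*, which need not be unique. Every potential has a reduction to each subdomain, and a reduction of a reduction is a reduction. Moreover, if $\psi_0$ is a reduction of $\psi$ to $d(\chi)\wedge d(\psi)$, then $\chi\otimes\psi_0$ is a reduction of $\chi\otimes\psi$. Marginals are a special case.

**Theorem 4.1.** If $H$ has a feasible decomposable cover, then a reduction of $\varphi$ to any $h_j$ can be found by combining and reducing within feasible domains. In particular, $H$ is locally computable.

*Proof:* Replace each entry $k$ of the cover $K$ by $k\wedge w$. This preserves (4.1) and the covering property. Assign each input to an entry above its domain, and combine the inputs assigned to $k$ with $\iota_k$. We now have a potential on each entry, and their product is $\varphi$.

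We show, by induction on the length of $K$, that any product of potentials on the entries of $K$ can be reduced locally to any subdomain $x$ of any entry. The case of one entry is clear. Otherwise we may suppose that $x$ lies below an entry of $K'$. Put $s=(\vee K')\wedge(\vee K'')$. Since $s\le k''$, induction gives a reduction $\mu$ of the product over $K''$ to $s$. The product over $K'$, combined with $\mu$, is then a reduction of the whole product. Since $s\le k'$, we can absorb $\mu$ into the potential on $k'$ and apply induction to $K'$. ∎

The next lemma will let us rule out hypertree covers.

**Lemma 4.2.** Every hypertree cover of $H$ has an entry $k$ such that either $w\le k$, or some $h_i$ is not below $\bigvee\{h_l : h_l\not\le k\}$.

*Proof:* Let $k_1,\dots,k_r$ be the shortest initial segment that covers $H$, and take $k=k_r$. If $r=1$, then $w\le k$. Otherwise some $h_i$ lies below $k_r$ and below no earlier entry. By the hypertree condition, $h_i$ is not below $k_1\vee\cdots\vee k_{r-1}$. But every $h_l\not\le k_r$ is below this join. ∎

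### 4.2. Examples

#### 4.2.1. Gauge-Invariant Functions

Take a finite multigraph without loops, and orient its edges. We call them *links*, to distinguish them from the edges of plans. Each link $\ell$ carries a variable $g_\ell$ in a finite group $G$. A *gauge transformation* chooses $\gamma_v\in G$ for each vertex $v$, and replaces $g_\ell$ by $\gamma_u g_\ell\gamma_v^{-1}$ when $\ell$ runs from $u$ to $v$. Functions invariant under these transformations are the observables of lattice gauge theory (Wilson 1974).

A *domain* is a set of links in which no vertex has degree one. Domains are closed under union, so they form a lattice. The meet $x\wedge y$ is obtained from $x\cap y$ by repeatedly deleting pendant links. A *potential* on $x$ is an invariant real function of the variables in $x$. We combine by multiplying, and we marginalize by averaging out variables. Both operations preserve invariance, and Axioms A1, A2, and M1 are clear.

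To check M2, observe that an invariant function on a set of links does not depend on a pendant link. A transformation at the free end changes that variable arbitrarily and changes no other in the set. Now average a potential $\psi$ on $y$ over the links in $y\setminus x$. The result is an invariant function on $x\cap y$. It therefore depends only on $x\wedge y$, and it equals $\psi^{\downarrow x\wedge y}$. This gives M2.

On a connected domain, a gauge transformation sets all the variables of a spanning tree to the identity. So a potential can be stored as a table of $|G|^{\rho}$ numbers, where $\rho$ is the *cycle rank* of the domain, the dimension of its cycle space.

**Theorem 4.3.** For each $m\ge3$ there is a multigraph with a list $H$ of $n=4m$ connected domains, each of cycle rank 2, such that $H$ is decomposable but every hypertree cover of $H$ has an entry of cycle rank at least $m$. The bound on covers also holds in the Boolean lattice of all sets of links.

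*Proof:* Take vertices $v_1,\dots,v_m$ and $u_1,\dots,u_m$, and put $v_0=v_m$. For each $j$ there are six links:

— a link $o_j$ between $v_{j-1}$ and $v_j$,

— parallel links $p_j,q_j,t_j$ between $v_{j-1}$ and $u_j$, and

— parallel links $p'_j,q'_j$ between $u_j$ and $v_j$.

Let $C_0$ be the cycle formed by the $o_j$. Obtain cycles $C_1,\dots,C_{2m}$ one step at a time. First replace $o_j$ by $p_j,p'_j$ for $j=1,\dots,m$, and then replace $p_j$ by $t_j$ for $j=1,\dots,m$. Obtain $C_{-1},\dots,C_{-2m}$ from $C_0$ in the opposite order. First replace $o_j$ by $q_j,q'_j$ for $j=m,\dots,1$, and then replace $q_j$ by $t_j$ for $j=m,\dots,1$. Let $H$ consist of the $4m$ unions $C_{i-1}\cup C_i$ for $-2m<i\le2m$. Each is connected and has cycle rank 2.

In either direction, each step introduces links not used earlier in that direction. Hence each half of $H$, listed outward from $C_0$, is a hypertree. The unions of the two halves share exactly the links $o_j$ and $t_j$. In this intersection the $t_j$ are pendant, so the meet of the two unions is $C_0$. It lies below both $C_0\cup C_1$ and $C_{-1}\cup C_0$. Thus $H$ is decomposable.

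The cycles $C_i$ are linearly independent over $\mathbb F_2$. Indeed, $C_0,\dots,C_{2m}$ are independent because each step introduces a new link, and so are $C_0,\dots,C_{-2m}$. The two spans meet only in the span of $C_0$, since $C_0$ is the only cycle among the shared links.

Every link lies in at least $m$ of the $C_i$. The link $o_j$ lies in $j+(m-j)$ of them, and $t_j$ in $(m-j+1)+j$. The links $p_j$ and $q_j$ lie in $m$, and $p'_j$ and $q'_j$ in more than $m$.

In both lattices, join is union. So Lemma 4.2 gives an entry $k$ of the cover and a link $\ell$ such that $k$ contains every member of $H$ that contains $\ell$. Then $k$ contains $m$ independent cycles. ∎

For this list, the procedure of Theorem 4.1 uses only the domains $C_i$ and $C_{i-1}\cup C_i$. Its tables have at most $|G|^2$ entries, whatever the value of $n$. The whole multigraph has cycle rank $n+1$, so no hypertree cover saves more than a constant factor in cycle rank over the trivial cover. By Theorem 5.2 the lattice is not modular, and so this is an example of the kind Shafer asked for.

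#### 4.2.2. A Plan Without a Decomposable Cover

**Lemma 4.4.** There is a finite lattice with a locally computable list of four domains that has no feasible decomposable cover.

*Proof:* Let the domains be the following subsets of $w=\{1,2,3,4,p,q,r\}$, written without braces:

$$\varnothing,\ \ 1,\ \ 2,\ \ 3,\ \ 4,\ \ p,\ \ r,\ \ 1q,\ \ 12p,\ \ 12pq,\ \ 34p,\ \ 13r,\ \ 24r,\ \ w.$$

They are closed under intersection, so they form a lattice. Call a domain feasible if it omits $p$. Take $H=(1q,2,3,4)$.

Start from the full plan that pairs leaf 1 with leaf 2, and trim at the four leaves. Trimming the middle edge at both ends gives it the label $12pq\wedge34p=p$. The edge of leaf 1 now trims to $1q\wedge(2\vee p)=1$. Since $(1\vee2)\wedge(3\vee4)=p$, two reversed trims restore the middle label to $w$. Rotate so as to pair leaf 1 with leaf 3, and trim the middle edge to $r$. The inner nodes have domains $13r$ and $24r$, so this plan is feasible.

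Now suppose there is a feasible decomposable cover, and take a shortest one. It has more than one entry, so it divides as in (4.1), and neither part covers $H$. Neither part has join $w$, for then the other part would lie below one of its entries. The join that contains $q$ therefore omits 3 and 4. So the other join is $34p$, and the first must be $12pq$. By (4.1), some entry contains $p$, a contradiction. ∎

## 5. Modular Lattices

### 5.1. Hypertrees Are Necessary

For a non-empty proper subset $A$ of $\{1,\dots,n\}$, set $\lambda(A)=h_A\wedge h_{A^c}$.

**Lemma 5.1.** Suppose the lattice is modular, $\{A,B,C\}$ is a tripartition, and $a=h_A$, $b=h_B$, $c=h_C$. Then the join of any two of $\lambda(A),\lambda(B),\lambda(C)$ is $(a\vee b)\wedge(b\vee c)\wedge(a\vee c)$.

*Proof:* Two applications of the modular law give

$$\lambda(A)\vee\lambda(B)=\bigl[(a\wedge(b\vee c))\vee b\bigr]\wedge(a\vee c)=(a\vee b)\wedge(b\vee c)\wedge(a\vee c).$$

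The last expression is symmetric. ∎

Call this domain the *median* of the tripartition. The lemma has the following consequence for disjoint non-empty $A,B\subseteq\{2,\dots,n\}$:

$$\text{if }\lambda(A)\le y,\text{ then }\lambda(A\cup B)\le y\iff\lambda(B)\le y.\tag{5.1}$$

**Theorem 5.2.** In a modular lattice the following are equivalent.

(i) $H$ is locally computable.

(ii) $H$ has a feasible hypertree cover.

(iii) Some tree for $H$ has a feasible median at every inner node.

If they fail, then $\varphi^{\downarrow h_1}$ is unobtainable, for some inputs, in each of the following:

(a) a stable algebra whose potentials on each domain form a group, even when inversion is allowed as a further operation;

(b) a stable algebra that is *idempotent*, meaning that $\psi\otimes\psi^{\downarrow x}=\psi$ always holds.

*Proof:* Theorem 4.1 shows that (ii) implies (i).

Suppose (iii) holds. Give leaf $i$ the domain $h_i$, and give each inner node its median. Consider an edge with split $A$. Every node on the side of $A$ has domain below $h_A$, because two parts of its tripartition, if it is an inner node, lie in $A$. Likewise every node on the other side has domain below $h_{A^c}$. Both ends of the edge have domains above $\lambda(A)$. List the nodes in order of distance from leaf 1. Each domain then meets the join of the earlier ones below $\lambda(A)$, where $A$ is the split of the edge to its parent. So the list is a hypertree, and (ii) holds.

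It remains to construct the algebras (a) and (b), and to show that in each of them obtainability implies (iii).

For (a), take the elements with constant term 1 in $\mathbb Q[Y_2,\dots,Y_n]/(Y_2^2,\dots,Y_n^2)$. They form a group. Write $Y_A=\prod_{i\in A}Y_i$. Form $f|y$ by deleting the terms $Y_A$ with $A\neq\varnothing$ and $\lambda(A)\not\le y$. By (5.1), multiplying by a retained monomial commutes with this deletion. So (2.3) holds, and Lemma 2.1 gives a stable algebra. The inverse of $f$ is a polynomial in $f$, so the potentials on each domain form a group.

Take $\varphi_1=\iota_{h_1}$ and $\varphi_i=(1+Y_i,h_i)$ for $i\ge2$. The marginal on $h_1$ contains the monomial $Y_2\cdots Y_n$, since $\lambda(\{2,\dots,n\})\le h_1$.

Call a subset of $\{2,\dots,n\}$ *buildable* if it is a singleton, or a disjoint union of buildable sets $A$ and $B$ with $\lambda(A)\vee\lambda(B)$ feasible. For feasible $y$, the buildable sets with $\lambda(A)\le y$ are closed under disjoint union. By induction, every non-constant monomial of an obtainable potential belongs to a buildable set, even when inversion is allowed. So if the marginal is obtainable, then $\{2,\dots,n\}$ is buildable. Its construction, with leaf 1 attached at the top, is a tree satisfying (iii).

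For (b), replace polynomials by families of subsets of $\{2,\dots,n\}$ that contain $\varnothing$ and are closed under disjoint union. The product of two families consists of the disjoint unions of a member of each. The map $|y$ deletes the same sets as before. By (5.1), this preserves closure under disjoint union and satisfies (2.3). The resulting algebra is idempotent. With the families $\{\varnothing,\{i\}\}$ in place of $1+Y_i$, the preceding argument applies unchanged. ∎

### 5.2. Other Comments

Modularity is the exact boundary for this result, in the following sense.

**Theorem 5.3.** A variety of lattices consists of modular lattices if and only if, in each of its members and for each choice of feasible domains, every locally computable list has a feasible hypertree cover.

*Proof:* One direction is Theorem 5.2. For the other, recall Dedekind's theorem that a non-modular lattice contains the pentagon $N=\{0,p,q,r,1\}$, in which $p<q$, $p\vee r=1$, and $q\wedge r=0$. So a non-modular variety contains $N^4$. There take

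$$h_1=(q,p,r,r),\quad h_2=(p,q,r,r),\quad h_3=(r,r,q,p),\quad h_4=(r,r,p,q),$$

and let the feasible domains be their subdomains. Since $(h_1\vee h_2)\wedge(h_3\vee h_4)=0$, the list is decomposable, and hence locally computable. A feasible domain lies above at most one $h_i$, and any three of the $h_i$ have join $w$. By Lemma 4.2 there is no feasible hypertree cover. ∎

The pentagon also shows that a hypertree cannot always be rerooted. In $N^2$, the list $(q,p),(p,q),(r,r)$ is a hypertree. Each of its first two entries lies below the join of the other two entries but below neither of them. So $(r,r)$ comes last in every construction ordering. Theorem 3.5 gives the marginal on it nonetheless.

## 6. Deciding Local Computability

Here we consider finite lattices whose domains have recognizable names of polynomial length, and in which meets, joins, and feasibility can be computed in polynomial time. The lattice of subsets of a set of variables, with a bound on the size of feasible sets, is an example. In the modular case, Theorem 5.2(iii) puts local computability in NP.

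**Theorem 6.1.** For lattices presented in this way, deciding local computability is in PSPACE. There is a family of such lattices for which it is PSPACE-complete.

For the upper bound, start from a full plan and guess moves and reversed moves until a feasible plan appears. This takes polynomial space, and nondeterministic polynomial space is PSPACE (Savitch 1970). The lower bound uses three published facts.

— Given two proper 4-colourings of a graph, it is PSPACE-complete to decide whether one can be changed into the other, one vertex at a time, through proper colourings (Bonsma and Cereceda 2009).

— Any two trees with the same leaves and inner nodes of degree three are connected by rotations (Robinson 1971). Applying this to the pieces obtained by cutting chosen edges, we can preserve any splits the trees share.

— Let $\mathcal C$ be an order-convex subset of a lattice. Replace each $c\in\mathcal C$ by two copies $c^-$ and $c^+$, and let $\kappa$ be the map that forgets the signs. Declare $x\le y$ when $\kappa x\le\kappa y$, unless $x$ has sign $+$ and $y$ has sign $-$. The result is a lattice, and $\kappa$ is a homomorphism (Day 1992).

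### 6.1. The Construction

Let $\alpha$ and $\beta$ be proper 4-colourings of a graph with at least one vertex. Give each vertex $v$ six *states* $(v,0),\dots,(v,5)$. The state $(v,0)$ has colour $\alpha(v)$, the state $(v,5)$ has colour $\beta(v)$, and any other $(v,k)$ has colour $k$. Add one more state $*$.

States of adjacent vertices *conflict* if they have the same colour. In addition, $*$ conflicts with every $(v,k)$ with $k\ne0$. Two distinct states of the same vertex are *partners*, and $*$ is a partner of each $(v,0)$.

Take a set of $n$ points, consisting of two private points for each state, one point for each conflicting pair, and two spare points. Let $S_p$ consist of the private points of $p$ and the points of its conflicts. Non-conflicting states have disjoint sets. The sets of conflicting states cannot both be splits of one tree, because they overlap, neither contains the other, and both omit the spare points.

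Begin with the lattice of partitions of these points, finer partitions being larger. Write $[A]$ for $\{A,A^c\}$. For partners $p$ and $q$, write $\pi(p,q)$ for the partition into $S_p$, $S_q$, and the rest. Let $\mathcal C$ consist of these $\pi(p,q)$ and of the $[S_p]$ with $p\ne*$. Its members have two or three blocks, so it is convex. Our lattice is obtained by doubling $\mathcal C$. The partitions $[S_*]$ and $[S_p\cup S_q]$ are not doubled, nor are the domains $h_i=[\{i\}]$, which make up $H$. Note that $\kappa(h_A\wedge h_{A^c})=[A]$.

Put $\pi_v=\pi((v,\beta(v)),(v,5))$. Since $\beta$ is proper, there is a tree $T^*$ for $H$ that has every $\pi_v$ among its tripartitions. Call $x$ feasible if $x\le\pi_v^-$ for some $v$, or if $\kappa x$ lies below one of the other tripartitions of $T^*$. Each $h_i$ is feasible. The construction, the lattice operations, and the feasibility test all take polynomial time.

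Theorem 6.1 now follows from the next two lemmas.

### 6.2. Plans and Recolourings

**Lemma 6.2.** If $H$ has a feasible admissible plan, then $\alpha$ can be changed into $\beta$.

*Proof:* In an admissible plan, an edge $e$ with split $A$ satisfies $\kappa s(e)\ge[A]$. This is true of full plans. It survives every move and reversed move, because any two of the three splits at an inner node join to its tripartition.

Call a state $p\ne*$ *marked* if some edge $e$ has split $S_p$ and $s(e)\not\ge[S_p]^+$. Marked states do not conflict. We claim that, in an admissible plan, any choice of one marked state for each vertex gives a colouring reachable from $\alpha$.

In a full plan nothing is marked. Rotations and reversed trims mark nothing new. Suppose a trim newly marks $p$. It takes place at an inner node $z$, whose other two labels $t$ and $t'$ satisfy $t\vee t'\not\ge[S_p]^+$. But $\kappa(t\vee t')$ lies above the tripartition of $z$, which lies above $[S_p]$. So $t\vee t'=\pi^-$ for some $\pi\in\mathcal C$. Counting blocks shows that $\pi$ is the tripartition of $z$, and hence $\pi=\pi(p,q)$ for a partner $q$ of $p$.

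If $q=*$, then $S_*$ is a split, so every marked state has the form $(v,0)$, and the only possible colouring is $\alpha$. Otherwise the edge with split $S_q$ has label below $\pi^-$, so $q$ was already marked. A choice that uses $p$ then differs at one vertex from a choice that was already available. This proves the claim.

In a feasible admissible plan, the tripartition of each inner node lies below a tripartition of $T^*$, and so equals it. Both trees have $n-2$ distinct tripartitions, so every $\pi_v$ occurs. Feasibility forces the domain of the corresponding node below $\pi_v^-$. Hence every $(v,5)$ is marked, and the claim shows that $\beta$ is reachable. ∎

**Lemma 6.3.** If $\alpha$ can be changed into $\beta$, then $H$ has a feasible admissible plan.

*Proof:* Let $\Lambda$ be a set of pairwise non-conflicting states other than $*$. Let $T$ be a tree having $S_p$ as a split for each $p\in\Lambda$. Label these edges $[S_p]^-$ and all other edges $w$, and call the plan $Q(T,\Lambda)$. Rotations at the other edges show that its admissibility does not depend on $T$. If it is admissible, say that $\Lambda$ is *attained*. The empty set is attained.

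Given a plan $Q$, trim until no trim has any effect, and call the result $Q^\circ$. In $Q^\circ$, the label of an edge with split $A$ lies below both $h_A$ and $h_{A^c}$, so its image under $\kappa$ lies below $[A]$. Trimming is monotone. So if $Q^\circ\le Q'\le Q$, edge by edge, then the same trims take $Q'$ to $Q^\circ$, and $Q'$ is equivalent to $Q$.

Suppose $p\notin\Lambda\cup\{*\}$ has a partner $q\in\Lambda\cup\{*\}$, and no two states in $\Lambda\cup\{p,q\}$ conflict. We claim that $\Lambda$ is attained if and only if $\Lambda\cup\{p\}$ is. Choose $T$ to have $\pi(p,q)$ as a tripartition. In $Q(T,\Lambda)^\circ$, the edges with splits $S_q$ and $S_p\cup S_q$ have labels below $\pi(p,q)^-$. So the edge with split $S_p$ does too, and its label is therefore below $[S_p]^-$. Thus

$$Q(T,\Lambda)^\circ\le Q(T,\Lambda\cup\{p\})\le Q(T,\Lambda),$$

which proves the claim.

Using $q=*$, we can attain the set of all $(v,0)$. We can change the state of a vertex by adding its new state and then removing the old one, provided no conflict arises. Following the recolouring, we attain the set of all $(v,\beta(v))$. We then add every $(v,5)$. For this $\Lambda$, the plan $Q(T^*,\Lambda)^\circ$ is admissible. Its leaves have the domains $h_i$. The domain of each inner node has image below the node's tripartition, and it lies below $\pi_v^-$ when that tripartition is $\pi_v$. So the plan is feasible. ∎
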